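# Repeated re-entrance and the extent of the ferromagnetic phase in deep Boltzmann machines with Gaussian singular vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Boltzmann machines (DBMs) whose weights consist of a few singular modes plus Gaussian noise have been proposed as a model of trained generators and analyzed under replica symmetry. We study this model, with Ising units and Gaussian singular vectors, without that assumption. Using recent theorems of Chen, Issa and Mourrat and of Lopatto, we find the exact ferromagnetic boundary in the limit where each layer is much narrower than the preceding one. Suppose that all $L$ weight matrices share their leading singular value and noise level. If the interlayer correlation is $\rho=1/2$ and $L$ is large, a suitable singular value makes the machine enter and leave the ferromagnetic phase at least $L/14$ times on cooling. In the limiting diagram this linear order is optimal, and for every other $\rho$ the number stays bounded as $L$ grows. We also find the sharp lower bound, over all depths, widths and temperatures, on the ratio of singular value to noise needed for ferromagnetism. It equals the known infinite-depth value $\sqrt2/(1+\rho)$ exactly when $\rho\ge1/2$.

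## I. Introduction

A deep Boltzmann machine (DBM) [1] is a generative model made of layers of binary units, with couplings between consecutive layers. Its samples reflect what it has learned only if they align with the structure stored in its weights. In statistical-mechanical terms, the machine must be in a ferromagnetic phase. The shape of this phase therefore governs the choice of both architecture and sampling temperature.

Earlier studies fall into two groups. The first is rigorous and mostly concerns independent random weights. It includes results on the annealed region at any depth [2], the solution on the Nishimori line [3], and recently a formula for the zero-field free energy at all temperatures [4]. Models with an additional low-rank interaction have been solved at high temperature [5].

The second group represents trained weights by a few singular modes plus noise and assumes replica symmetry (RS). This was done for restricted Boltzmann machines (RBMs) in Ref. [6] and for DBMs by Ichikawa and Hukushima [7]. The latter introduced a correlation $\rho$ between the singular vectors of consecutive weight matrices. Two of their findings are the starting point here:

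- A 3-layer DBM with a very narrow last layer is re-entrant, meaning that cooling can destroy ferromagnetism.
- In a uniform network of infinite depth, the three phases meet where the ratio of singular value to noise is $\sqrt2/(1+\rho)$.

An RS calculation cannot decide whether such re-entrance is real. The RS solution of the Sherrington–Kirkpatrick (SK) model is re-entrant too, but its true boundary is vertical. This was predicted by Toulouse [8] and proved by Pei [9] using Lopatto's theorem on the Parisi measure [10]. Pei also gave computer-assisted proofs of a single re-entrance in $p$-spin models with $p\ge3$ and on a decorated lattice. Successive transitions on decorated lattices without quenched disorder are classical [11]. We know of no earlier proof of a re-entrant ferromagnetic boundary in a mean-field Ising spin glass with Gaussian pair couplings.

Here we examine how far the two findings extend when the singular vectors are Gaussian. We solve the model in the limit of rapidly decreasing widths, where the layers freeze one at a time. The re-entrance survives replica symmetry breaking, and depth can repeat it arbitrarily often. For uniform parameters, the number of ferromagnetic windows in this limit grows linearly with depth at $\rho=1/2$ and is bounded at every other $\rho$. We then prove a sharp lower bound on the ferromagnetic threshold for all architectures. It also changes form at $\rho=1/2$.

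Section II defines the model. Section III derives a criterion for ferromagnetism, and Sect. IV evaluates it for rapidly decreasing widths. Section V treats three layers. Section VI treats general depth and the infinite layer limit, and Sect. VII concludes.

## II. Model of DBM and its phases

Layer $l=0,\dots,L$ carries units $s^{(l)}\in\{-1,1\}^{N_l}$, so $L$ counts the hidden layers. There are no biases. At temperature $T=1/\beta$ the distribution of the units is

$$
\frac1Z\exp\Big(\beta\sum_{l=1}^L (s^{(l-1)})^\top W^{(l)}s^{(l)}\Big),\qquad
W^{(l)}=\sum_{\alpha=1}^K w^{(l)}_\alpha u^{(l)}_\alpha (v^{(l)}_\alpha)^\top+r^{(l)} .
$$

As in Ref. [7], the noise entries are independent with law $\mathcal N(0,\sigma_l^2/\sqrt{N_{l-1}N_l})$, where $\sigma_l>0$. The singular values satisfy $w_l:=w_1^{(l)}\ge w_\alpha^{(l)}\ge0$.

The singular vectors are centered, jointly Gaussian and independent of the noise. The vectors $v^{(l)}_\alpha$ and $u^{(l+1)}_\alpha$ both live on layer $l$, and their entries have variance $1/N_l$. The only other nonzero covariances are

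$$
\mathbb E\big[v^{(l)}_{j,\alpha}u^{(l+1)}_{j,\alpha}\big]=\rho/N_l,\qquad \rho\in[0,1].
$$

We let $N=\sum_lN_l\to\infty$ with $L$ and $K$ fixed and $N_l/N\to\lambda_l>0$. This limit is always taken first.

The order parameter $m\in\mathbb R^{2KL}$ has components

$$
m^{(l)}_{u,\alpha}=N^{-1/2}\,u^{(l)}_\alpha\cdot s^{(l-1)},\qquad m^{(l)}_{v,\alpha}=N^{-1/2}\,v^{(l)}_\alpha\cdot s^{(l)} .
$$

The singular modes contribute $\frac N2m^\top Bm$ to the exponent, where the symmetric matrix $B$ is defined by

$$
\tfrac12m^\top Bm=\beta\sum_{l,\alpha}w^{(l)}_\alpha m^{(l)}_{u,\alpha}m^{(l)}_{v,\alpha}.
$$

For a fixed configuration, $\sqrt N m$ is Gaussian with covariance $\bigoplus_lC_l$, one block for each layer of units. The end blocks are identity matrices. Each other block consists of $K$ copies of $\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$. For $\chi\in[0,1]^{L+1}$ we put

$$
C(\chi)=\bigoplus_{l=0}^L\chi_lC_l,\qquad \Lambda(\chi)=\text{largest eigenvalue of }C(\chi)^{1/2}B\,C(\chi)^{1/2}.
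$$

We distinguish three phases. All limits hold almost surely in the weights.

- **Ferromagnetic (F):** for some $\delta>0$, the Gibbs probability of $|m|\le\delta$ tends to zero.
- **Paramagnetic (P):** $m\to0$ in Gibbs probability, and $N^{-1}\ln Z$ tends to the annealed value for the noise alone, $\ln2+\frac{\beta^2}2\sum_l\sigma_l^2\sqrt{\lambda_{l-1}\lambda_l}$.
- **Spin glass (SG):** $m\to0$ in Gibbs probability, and the limit of $N^{-1}\ln Z$ is strictly smaller than that value.

## III. Variational analysis of DBMs

### A. Known results

Let $\mathcal Q$ be the set of bounded, nondecreasing, right-continuous functions $[0,1)\to[0,\infty)$. Integrals without limits are over $[0,1)$. For $q\in\mathcal Q$ with $q\le\bar q$, let $\mu$ be the law of $q$ under Lebesgue measure, and solve the Parisi equation

$$
U_t+U_{xx}+\mu([0,t])\,U_x^2=0,\qquad U(\bar q,x)=\ln\cosh x .
$$

The number $\psi(q)=\bar q-U(0,0)$ does not depend on $\bar q$. Define

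$$
S(p)=\sup_{q\in\mathcal Q}\Big\{\int pq-\psi(q)\Big\},\qquad p\in\mathcal Q .
$$

We use three known results.

**(A)** (Chen, Issa and Mourrat [4, Theorem 1.1 and Proposition 2.1], with rescaled overlaps.) Let $H$ be a centered Gaussian field with covariance $N\Xi(Q_0,\dots,Q_L)$, where $\Xi$ is a polynomial and $Q_l=s^{(l)}\cdot s'^{(l)}/N_l$. Then

$$
\frac1N\mathbb E\ln\sum_se^{H(s)}\to\ln2+\frac{\Xi(1,\dots,1)}2+\inf_{p\in\mathcal Q^{L+1}}\Big\{\sum_l\lambda_lS(p_l)-\frac12\int\Xi(p)\Big\}.
$$

Moreover, $\psi$ is 1-Lipschitz in $L^1$. By Gaussian interpolation, the formula also applies when the coefficients of $\Xi$ depend on $N$ and converge.

**(B)** (Refs. [12–14].) For the SK model, $\Xi(Q)=a^2Q^2/2$, the same limit equals

$$
\ln2+\frac{a^2}4+\min_{p\in\mathcal Q,\ p\le1}\Big\{\frac{a^2}4\int p^2-\psi(a^2p/2)\Big\}.
$$

The minimizer $\bar p_a$ is unique, and the minimum is zero for $a\le1$. The functional $\psi$ is concave as a function of $\mu$.

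**(C)** (Lopatto [10, Theorem 1.1].) For $a>1$, the law of $\bar p_a$ has support $[0,q_a]$ with $q_a>0$, and it has no atom at $0$.

The functional $S$ is convex and lower semicontinuous in $L^2$. Since $\psi(q)\le\int q$, it is infinite unless $p\le1$. The set $\{p\in\mathcal Q:p\le1\}$ is compact in $L^2$, so the infimum in (A) is attained.

### B. Properties of the single-layer functional

**Lemma 1.**

(i) We have $\frac14\int p^2\le S(p)\le\int S_0(p)$, where $S_0$ is finite on $[0,1)$ and $S_0(y)=y^2/4+o(y^2)$ as $y\downarrow0$.

(ii) For $a>1$, the functional $S_a^{\rm SK}(p)=S(p)-\frac{a^2}4\int p^2$ has the unique minimizer $\bar p_a$, and its minimum is negative. Moreover, $\bar p_a>0$ almost everywhere and $1-\int\bar p_a=1/a$.

*Proof.* Split the SK spins into two equal species and apply (A). Since $S$ is convex, $\min S_a^{\rm SK}$ equals the minimum in (B). Taking $a=1$ gives the lower bound in (i).

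For a constant path $t$, the value of $\psi$ is $\psi_0(t)=t-\mathbb E\ln\cosh(\sqrt{2t}\,z)$, with $z$ standard normal. Concavity in $\mu$ gives $\psi(q)\ge\int\psi_0(q)$. Hence the upper bound holds with $S_0(y)=\sup_{t\ge0}\{ty-\psi_0(t)\}$. The derivative $\psi_0'(t)=\mathbb E\tanh^2(\sqrt{2t}\,z)$ increases from $0$ to $1$ and equals $2t+o(t)$ near zero. This gives the stated properties of $S_0$.

For (ii), the choice $q=a^2p/2$ shows that $S^{\rm SK}_a$ dominates the functional in (B). Their minima agree, so any minimizer of $S^{\rm SK}_a$ equals $\bar p_a$. By (C), $\bar p_a>0$ almost everywhere. The minimum is negative because $S_a^{\rm SK}(0)=0$ and $\bar p_a\ne0$.

The last claim is Toulouse's identity [8–10], whose derivation we recall. Let $U$ and $\mu$ correspond to $q=a^2\bar p_a/2$. Set

$$
dX_t=2\mu([0,t])U_x\,dt+\sqrt2\,dB_t,\qquad X_0=0,\qquad \Gamma(t)=\mathbb E\,U_x(t,X_t)^2,
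$$

with $B_t$ a Brownian motion. Itô's formula gives

$$
\Gamma'=2\,\mathbb EU_{xx}^2,\qquad \frac d{dt}\mathbb EU_{xx}=-\mu([0,t])\,\Gamma'.
$$

Optimality of $\bar p_a$ gives $\Gamma(t)=2t/a^2$ on the support of $\mu$ [15, Theorem 5]. By (C) we may differentiate this at $t=0$, and obtain $U_{xx}(0,0)=1/a$. Since $U_{xx}=1-U_x^2$ at the final time,

$$
U_{xx}(0,0)=1-\Gamma(\bar q)+\int_0^{\bar q}\mu([0,t])\Gamma'(t)\,dt=1-\int_{[0,\bar q]}\Gamma\,d\mu=1-\int\bar p_a .\qquad\square
$$

### C. Criterion for the ferromagnetic phase

For the noise alone, the functional in (A) is

$$
\mathcal E(p)=\sum_{l=0}^L\lambda_lS(p_l)-\frac{\beta^2}2\sum_{l=1}^L\sigma_l^2\sqrt{\lambda_{l-1}\lambda_l}\int p_{l-1}p_l .
$$

We call $\chi_l(p)=1-\int p_l$ the susceptibility of layer $l$. Let $\mathcal X$ be the set of vectors $\chi(p)$ as $p$ ranges over the minimizers of $\mathcal E$.

We treat the singular modes through the response of the noise model to external fields, as is done for related models in Refs. [5, 9, 16]. Let $\langle\cdot\rangle_0$ be the Gibbs average for the noise alone. For $h\in\mathbb R^{2KL}$, the field $Nh\cdot m$ is Gaussian and independent of the noise, with covariance $N\sum_l(h_l^\top C_lh_l)Q_l$. Apply (A) with and without this field. By Gaussian concentration, almost surely

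$$
\frac1N\ln\langle e^{Nh\cdot m}\rangle_0\to\Phi(h):=\min_p\Big\{\mathcal E(p)+\frac12h^\top C(\chi(p))h\Big\}-\min\mathcal E. \tag{1}
$$

This holds first for rational $h$ and then, by convexity, for all $h$ simultaneously.

Let $p^h$ attain the first minimum in Eq. (1), and write $C^h=C(\chi(p^h))$. The function $\Phi$ is convex, and Eq. (1) exhibits a quadratic function touching it from above at $h$. Thus $\Phi$ is differentiable, with $\nabla\Phi(h)=C^hh$.

By the Gärtner–Ellis theorem, $m$ satisfies a large deviation principle under $\langle\cdot\rangle_0$. Its rate function $I$ is the Legendre transform of $\Phi$. The singular vectors have norms tending to one, so $m$ is bounded and Varadhan's lemma applies. Under the full Gibbs measure, $m$ therefore concentrates on the compact set of maximizers of

$$
G(m)=\tfrac12m^\top Bm-I(m). \tag{2}
$$

The singular modes increase $\lim N^{-1}\ln Z$ by $\max G$. Note that $G(0)=0$, because $\Phi\ge\Phi(0)=0$.

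**Lemma 2.**

(i) If $\Lambda(\chi)<1$ for some $\chi\in\mathcal X$, the phase is P when $\min\mathcal E=0$ and SG when $\min\mathcal E<0$.

(ii) If a vector $e$ satisfies $e^\top[C(\chi)BC(\chi)-C(\chi)]e>0$ for all $\chi\in\mathcal X$, the phase is F. For any single $\chi$ with $\Lambda(\chi)>1$, a vector satisfying this inequality exists.

*Proof.* (i) Put $C=C(\chi)$. Equation (1) gives $\Phi(h)\le\frac12h^\top Ch$ for all $h$. Thus $I(m)=\infty$ unless $m=C^{1/2}f$ with $f$ in the range of $C$. In that case $I(m)\ge|f|^2/2$, so $G(m)\le(\Lambda(\chi)-1)|f|^2/2$. Hence $0$ is the only maximizer of $G$.

(ii) Let $h=\tau e$ with $\tau\downarrow0$. Since $\mathcal E(p^h)\le\min\mathcal E+O(\tau^2)$, every limit point of $\chi(p^h)$ lies in $\mathcal X$. Also $\Phi(h)\ge\frac12h^\top C^hh$, so

$$
I(C^hh)=h^\top C^hh-\Phi(h)\le\tfrac12h^\top C^hh .
$$

Therefore $G(C^hh)\ge\frac12h^\top(C^hBC^h-C^h)h>0$ for small $\tau$, and $0$ is not a maximizer.

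For the last statement, choose $e$ so that $C(\chi)^{1/2}e$ is an eigenvector with eigenvalue $\Lambda(\chi)$. $\square$

The condition $\Lambda<1$ can be checked one layer at a time.

**Lemma 3.** Set $g_0=0$ and, as long as $g_{l-1}<1$,

$$
g_l=\beta^2w_l^2\,\chi_{l-1}\chi_l\Big(1-\rho^2+\frac{\rho^2}{1-g_{l-1}}\Big). \tag{3}
$$

Then $\Lambda(\chi)<1$ if and only if $g_l<1$ for all $l\le L$.

*Proof.* We have $\Lambda(\chi)<1$ exactly when $\mathbb E\exp(Y^\top BY/2)<\infty$ for $Y\sim\mathcal N(0,C(\chi))$. This expectation factorizes over the modes.

For the first mode, integrate out the layers in order. If $V,V'$ are standard normal with correlation $\rho$, then $\mathbb E\exp(gV^2/2+tV')$ is finite exactly when $g<1$. It is then proportional to

$$
\exp\Big[\frac{t^2}2\Big(1-\rho^2+\frac{\rho^2}{1-g}\Big)\Big].
$$

When layer $l-1$ is integrated out, $t$ is $\beta w_l\sqrt{\chi_{l-1}\chi_l}$ times the variable $V$ of layer $l$. This gives Eq. (3). The recursion is monotone in the singular values, so the other modes impose no further condition. $\square$

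## IV. Phase boundary of tapered DBMs

Let $\varepsilon=\max_{1\le l\le L}\lambda_l/\lambda_{l-1}$. We call $\varepsilon\to0$ the tapered limit.

Let $A_k$ be the symmetric tridiagonal matrix indexed by $0,\dots,k$, with zero diagonal and off-diagonal entries $\sigma_1^2,\dots,\sigma_k^2$. Write $T_k^2$ for its largest eigenvalue, so that $0=T_0<T_1<\dots<T_L$. For $T>T_{k-1}$ define

$$
a_0=0,\qquad a_l^2=\frac{\beta^4\sigma_l^4}{1-a_{l-1}^2}\quad(1\le l\le k), \tag{4}
$$

with $a_l\ge0$. The numbers $1-a_l^2$ are the pivots in Gaussian elimination of $1-\beta^2A_k$. Consequently $a_k$ is strictly decreasing in $T$, diverges as $T\downarrow T_{k-1}$, and equals $1$ at $T_k$.

Set $\chi_0^*=1$ and, for $l\ge1$,

$$
\chi_l^*(T)=\begin{cases}1,&T\ge T_l,\\ 1/a_l(T),&T_{l-1}<T<T_l,\\ 0,&T\le T_{l-1}.\end{cases} \tag{5}
$$

Both $\chi^*(T)$ and $\Lambda_*(T):=\Lambda(\chi^*(T))$ are continuous in $T$.

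We call $[T_{k-1},T_k]$ *stage* $k$. Equation (5) says that in this stage the layers before $k$ respond like free spins and the layers after $k$ are frozen. Layer $k$ itself behaves as an SK model at inverse temperature $a_k$, much as the Hopfield model does at large load [17].

**Theorem 1.** Fix $L$, $\rho$, the noise levels and the singular values. Let $\mathcal K\subset(0,\infty)$ be a compact set that contains no $T_k$ and no solution of $\Lambda_*(T)=1$. There is $\varepsilon_0>0$ such that, for all widths with $\varepsilon\le\varepsilon_0$ and all $T\in\mathcal K$, the phase is

- F if $\Lambda_*(T)>1$;
- SG if $\Lambda_*(T)<1$ and $T<T_L$;
- P if $\Lambda_*(T)<1$ and $T>T_L$.

For $T>T_L$ these conclusions hold for arbitrary widths.

*Proof.* First let $T>T_L$, and put $y_l=\sqrt{\lambda_l}\,p_l$. Lemma 1(i) gives $\mathcal E(p)\ge\frac14\int y^\top(1-\beta^2A_L)y$. So $p=0$ is the only minimizer, and Lemma 2 applies.

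Now consider any sequence with $\varepsilon\to0$ and $T\to\bar T\in(T_{k-1},T_k)$, and let $p$ minimize $\mathcal E$ along it. Put $a=a_k(\bar T)>1$. We show that $\chi(p)\to\chi^*(\bar T)$.

*Layers $l\le k$.* Let $e_{k-1}$ be the last coordinate vector of $\mathbb R^k$, and put

$$
M=1-\beta^2A_{k-1},\qquad d=\beta^2\sigma_k^2M^{-1}e_{k-1},\qquad y_l=\sqrt{\lambda_l/\lambda_k}\;p_l\quad(l<k).
$$

The matrix $M$ is uniformly positive definite. Its Neumann series shows that $d$ has nonnegative entries, and Eq. (4) gives $d^\top Md=a_k^2$.

The terms of $\mathcal E/\lambda_k$ that involve a layer $l>k$ are at least $-O(\sqrt\varepsilon)$. Apply the lower bound of Lemma 1(i) to the layers $l<k$ and complete the square:

$$
\frac{\mathcal E(p)}{\lambda_k}\ge\frac14\int(y-p_kd)^\top M(y-p_kd)+S^{\rm SK}_{a_k}(p_k)-O(\sqrt\varepsilon). \tag{6}
$$

For comparison, take the trial paths $p_k=\bar p_a$, $y=\bar p_a\,d$, and $p_l=0$ for $l>k$. For $l<k$ these paths are nondecreasing and uniformly $O(\sqrt\varepsilon)$. The upper bound of Lemma 1(i) then gives

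$$
\limsup\ \min\mathcal E/\lambda_k\le\min S_a^{\rm SK}<0. \tag{7}
$$

By Eqs. (6) and (7), $y$ is bounded in $L^2$ along the minimizers. Hence $p_l\to0$ for $l<k$. The same two equations show that $p_k$ is a minimizing sequence for $S_a^{\rm SK}$. Compactness, lower semicontinuity and Lemma 1(ii) give $p_k\to\bar p_a$ in $L^2$, so $\chi_k\to1/a$.

*Layers $l>k$.* Suppose that $p_{l-1}$ converges in $L^2$ to a function that is positive almost everywhere. This is true for $l=k+1$. Compare $p$ with the family in which $p_l$ is replaced by the constant $1-\delta$. Divide the resulting inequality by $\sqrt{\lambda_{l-1}\lambda_l}$ and use $S\ge0$. With $\sigma_{L+1}=0$, we obtain

$$
\frac{\beta^2\sigma_l^2}2\int p_{l-1}(1-\delta-p_l)\le\sqrt\varepsilon\,S_0(1-\delta)+\frac{\varepsilon\beta^2\sigma_{l+1}^2}2 .
$$

Letting $\varepsilon\to0$ and then $\delta\to0$ shows that $\int p_{l-1}(1-p_l)\to0$. Hence $p_l\to1$ in $L^2$. By induction, $\chi_l\to0$ for every $l>k$.

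Thus $\mathcal X$ shrinks to the point $\chi^*(\bar T)$. The inequalities in Lemma 2 are open conditions on $(\chi,\beta)$, and $\min\mathcal E<0$ eventually by Eq. (7). So if $\bar T\in\mathcal K$, the asserted phase holds eventually along the sequence. Compactness of $\mathcal K$ gives a uniform $\varepsilon_0$. $\square$

Note that the phases are determined exactly at small positive $\varepsilon$. In particular, the overlaps in the SG phase vanish.

## V. Phase diagram of 3-layer DBMs

We call the parameters *uniform* if $\sigma_l=1$ and $w_l=w$ for all $l$. Since $\Lambda$ is homogeneous in the singular values, we can then write $\Lambda_*(T)=w/w_c(T)$. The continuous function $w_c$ is the limiting ferromagnetic boundary.

Take $L=2$, so that $T_1=1$ and $T_2=2^{1/4}$. In stage 1 we have $\chi^*=(1,T^2,0)$. In stage 2 we have $\chi^*=(1,1,b)$ with $b=\sqrt{T^4-1}$. Solving Eq. (3) gives

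$$
w_c(T)^2=\begin{cases}1,&T\le1,\\[4pt] \dfrac{2T^2}{1+b+\sqrt{(1-b)^2+4\rho^2b}},&1\le T\le2^{1/4},\\[10pt] T^2/(1+\rho),&T\ge2^{1/4}.\end{cases} \tag{8}
$$

The last line agrees with the pentadiagonal stability matrix of Ref. [7]. The closed 3-layer formulas printed there have $\rho$ where we find $\rho^2$.

As $T\downarrow1$,

$$
w_c(T)=1-\rho^2\sqrt{T-1}+O(T-1).
$$

So for every $\rho>0$ and every $w$ slightly below $1$, the limiting diagram is ferromagnetic at some temperature above $1$ and a spin glass at all $T<1$. By Theorem 1, re-entrance then occurs at small positive $\varepsilon$. For $\rho=0$, Eq. (3) gives $w_c=\max(1,T)$ at every depth, and the limiting diagram has no re-entrance.

One of the re-entrant examples in Ref. [7] has $N_0=N_1\gg N_2$. Equation (8) holds in that limit as well. For $T>1$, the proof above uses only that the first two layers are much wider than the third. For $T<1$, the inequality $2p_0p_1\le p_0^2+p_1^2$ gives

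$$
\mathcal E/\lambda_0\ge S^{\rm SK}_\beta(p_0)+S^{\rm SK}_\beta(p_1)-o(1),
$$

and the value $2\min S^{\rm SK}_\beta$ is attained at $(\bar p_\beta,\bar p_\beta,0)$. Hence $p_0,p_1\to\bar p_\beta$, and the last layer freezes as before. Thus $\chi\to(T,T,0)$, so $g_1=w^2$ and $w_c=1$. In this limit, the re-entrance found under the RS assumption is therefore real.

## VI. Phase diagram of general $L$-layer DBMs

### A. Dependence of re-entrance on the number of layers

We keep the parameters uniform, so that $T_k^2=2\cos\frac\pi{k+2}$. We parametrize stage $k$ by $b=\chi_k^*\in[0,1]$ and write $w_c=W_k(b)$ there. These arcs do not depend on $L$, provided $L\ge k$.

**Lemma 4.** Fix $\rho\in(0,1]$. For large $k$, $W_k(b)$ is given by a function of $(1/k,b)$ that is analytic near $\{0\}\times[0,1]$, and

$$
\frac{1+\rho}{\sqrt2}\,W_k(b)=1+\frac{(2\rho-1)\pi^2}{4k^2}+\frac{\pi^2}{k^3}D_\rho(b)+O(k^{-4}), \tag{9}
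$$

where

$$
D_\rho(b)=\frac1{2-b^2}-\frac{\rho^2(1+\rho)}{1+\rho-b}.
$$

*Proof.* For $z<1$ and small $\phi$, define the analytic function

$$
\Omega(\phi,z)=\arctan\frac{\sin\phi}{\cos\phi-z}=\frac{\phi}{1-z}+O(\phi^3).
$$

It satisfies $\sin(\Omega-\phi)=z\sin\Omega$.

*The temperature.* Write $T^2=2\cos\phi$ with $\frac\pi{k+2}\le\phi\le\frac\pi{k+1}$. Induction in Eq. (4) gives

$$
a_l^2=\frac{\sin l\phi}{2\cos\phi\,\sin(l+1)\phi}.
$$

The relation $b=1/a_k$ therefore reads

$$
k\phi+\Omega\Big(\phi,\frac{b^2}{2\cos\phi}\Big)=\pi. \tag{10}
$$

*The singular value.* Parametrize $x=w/T$ by a small angle $\theta$ through

$$
1/x=\rho\cos\theta+\sqrt{1-\rho^2\sin^2\theta},
$$

so that $1-(1-\rho^2)x^2=2\rho x\cos\theta$. For $l<k$ put $\omega_l=(1-g_l)/(\rho x)$. Equation (3) becomes $\omega_l=2\cos\theta-1/\omega_{l-1}$ with $\omega_0=1/(\rho x)$. Its solution is

$$
\omega_l=\frac{\sin(\Omega_0+l\theta)}{\sin(\Omega_0+(l-1)\theta)},\qquad\Omega_0=\Omega(\theta,\rho x).
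$$

For $b>0$, the condition $g_k=1$ is equivalent to

$$
\omega_{k-1}=z_1:=\frac{b\rho x}{1-b(1-\rho^2)x^2}.
$$

It holds when

$$
(k-2)\theta+\Omega(\theta,\rho x)+\Omega(\theta,z_1)=\pi. \tag{11}
$$

Both values of $\Omega$ in Eq. (11) exceed $\theta$. Hence the angles $\Omega_0+l\theta$ lie in $(0,\pi)$ for $-1\le l\le k-1$, which gives $g_l<1$ for $l<k$. By Lemma 3, a small positive solution of Eq. (11) gives the boundary $w_c=xT$. The case $b=0$ follows by continuity.

*The expansion.* At $\theta=0$ we have

$$
\rho x=\frac\rho{1+\rho}\le\frac12,\qquad z_1=\frac{b\rho}{1+\rho-b(1-\rho)}\le\frac12 .
$$

Apply the analytic implicit function theorem to Eqs. (10) and (11), with unknowns $k\phi$ and $k\theta$. It gives solutions analytic in $(1/k,b)$ near $\{0\}\times[0,1]$, with

$$
\phi=\frac\pi k-\frac\pi{k^2}\,\frac2{2-b^2}+O(k^{-3}),\qquad
\theta=\frac\pi k-\frac\pi{k^2}\,\frac{\rho(1+\rho)}{1+\rho-b}+O(k^{-3}).
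$$

Substituting these into

$$
xT=\frac{\sqrt2}{1+\rho}\Big(1+\frac{\rho\theta^2}2-\frac{\phi^2}4+O(k^{-4})\Big)
$$

gives Eq. (9). $\square$

Within one stage the boundary oscillates by an amount of order $k^{-3}$. The $k^{-2}$ term makes it drift by the same order from one stage to the next. At $\rho=1/2$ this term vanishes, and one value of $w$ can cross many arcs.

Let $n_L(\rho)$ be the maximum over $w$ of the number of connected components of $\{T:w_c(T)<w\}$. It counts the ferromagnetic windows in the tapered limit.

**Theorem 2.** Let the parameters be uniform.

(i) Let $\rho=1/2$, let $L$ be sufficiently large, and set

$$
w=\frac{2\sqrt2}3\Big(1+\frac{12}{5L^3}\Big).
$$

There are temperatures $t_0>t_1>\dots>t_{2n}$ with $n\ge L/14$, and $\varepsilon_0(L)>0$, with the following property. Every DBM with $\varepsilon\le\varepsilon_0(L)$ is SG at $t_0,t_2,\dots,t_{2n}$ and F at $t_1,t_3,\dots,t_{2n-1}$.

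(ii) There is a constant $c$ such that $L/14\le n_L(1/2)\le cL$ for all large $L$. For every $\rho\in[0,1]$ other than $1/2$, we have $\sup_Ln_L(\rho)<\infty$.

*Proof.* (i) Direct evaluation gives $D_{1/2}(0)=D_{1/2}(1)=1/4$ and $D_{1/2}(2/3)=27/140$. Moreover,

$$
\frac{27\pi^2}{140}\Big(\frac{14}{13}\Big)^3<2.38<\frac{12}5<2.46<\frac{\pi^2}4 .
$$

For large $L$ and every integer $k\in[13L/14,L]$, Eq. (9) therefore yields

$$
W_k(2/3)<w<\min\{W_k(0),W_k(1)\}.
$$

There are more than $L/14$ such stages. Take the odd-indexed temperatures at their points $b=2/3$, and the even-indexed ones slightly below their endpoints. Theorem 1 applies to this finite set. This proves (i) and the lower bound in (ii).

(ii) The case $\rho=0$ was settled in Sect. V, so let $\rho>0$. We first bound the number of components within one stage, uniformly in $k$ and $w$.

By Lemma 4, $k^3W_k'$ converges to a nonzero multiple of $D_\rho'$, uniformly on a complex neighborhood of $[0,1]$. The rational function $D_\rho$ is not constant, since it has a pole at $-\sqrt2$. By Hurwitz's theorem, $W_k'$ has a bounded number of zeros in $[0,1]$ for large $k$. Rolle's theorem then bounds the number of solutions of $W_k(b)=w$.

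For each of the finitely many remaining $k$, the set $\{(b,w):W_k(b)<w\}$ is semialgebraic. Its sections therefore have a bounded number of components. Above $T_L$ the boundary is linear in $T$. Hence $n_L(\rho)=O(L)$.

Now let $\rho\ne1/2$. If two stages $k<k'$ with $k$ large both attain the value $w$, Eq. (9) gives

$$
\frac{k'-k}{k^2k'}\le\frac1{k^2}-\frac1{k'^2}\le\frac{c_\rho}{k^3}.
$$

For $k\ge2c_\rho$ this forces $k'\le2k$, and then $k'-k\le2c_\rho$. So only a bounded number of stages attain any given value. Every window has an upper endpoint at which $w_c=w$, and the claim follows. $\square$

The inequalities in part (i) are strict. At fixed $L$, the alternation therefore persists under small changes of $\rho$, $w_l$ and $\sigma_l$. In particular, $\sup_Ln_L(\rho)\to\infty$ as $\rho\to1/2$.

### B. Prescribed temperature windows

If the parameters may depend on the layer, the positions of the windows can be chosen freely, at any correlation.

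**Theorem 3.** Let $\rho\in[0,1]$ and $0<\tau_1^-<\tau_1^+<\dots<\tau_n^-<\tau_n^+$. For $L=2n$ there are $\sigma_l>0$ and $w_l\ge0$ such that $\Lambda_*>1$ on $\bigcup_j(\tau_j^-,\tau_j^+)$ and $\Lambda_*<1$ outside the closure of this set. These intervals are thus the ferromagnetic windows in the tapered limit.

*Proof.* Put $w_{2j-1}=0$ and $w_{2j}=\tau_j^+$. Lemma 3 and homogeneity give

$$
\Lambda_*(T)^2=\max_j\gamma_j(T),\qquad\gamma_j=(\beta\tau_j^+)^2\chi^*_{2j-1}\chi^*_{2j}.
$$

Here $\gamma_j=0$ for $T\le T_{2j-1}$. For larger $T$, Eqs. (4) and (5) give

$$
\gamma_j(T)=(\tau_j^+)^2\min\Big\{\frac1{T^2},\ \frac{\sqrt{1-a_{2j-1}(T)^2}}{\sigma_{2j}^2}\Big\}. \tag{12}
$$

We choose the noise levels inductively. Suppose that $T_{2j-2}<\tau_j^-$, which holds for $j=1$. Take $\sigma_{2j-1}$ so small that $T_{2j-1}<\tau_j^-$, and set

$$
\sigma_{2j}^2=(\tau_j^+)^2\sqrt{1-a_{2j-1}(\tau_j^-)^2}.
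$$

After multiplication by $(\tau_j^+)^2$, the first entry in Eq. (12) decreases strictly through $1$ at $\tau_j^+$. The second increases strictly through $1$ at $\tau_j^-$. So $\gamma_j>1$ in the $j$-th interval and $\gamma_j<1$ outside its closure.

At $T=\tau_j^+$ the first entry is the smaller one, which means $a_{2j}<1$. Hence $T_{2j}<\tau_j^+$, and the induction continues. $\square$

### C. Infinite layer limit and a lower bound for all architectures

The windows of Theorem 2(i) occur within $O(L^{-3})$ of the infinite-depth value $\sqrt2/(1+\rho)$ of Ref. [7]. We now ask whether any architecture is ferromagnetic below this value. No tapering is assumed in this subsection. Define

$$
\nu_*(\rho)=\begin{cases}\dfrac{\sqrt{1-2\rho^2}}{1-\rho^2},&0\le\rho\le1/2,\\[8pt] \dfrac{\sqrt2}{1+\rho},&1/2\le\rho\le1.\end{cases}
$$

**Theorem 4.**

(i) If $\max_lw_l/\sigma_l<\nu_*(\rho)$, then $m\to0$ in Gibbs probability, whatever the depth, widths, number of modes and temperature.

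(ii) If $\nu>\nu_*(\rho)$, there are a depth, noise levels and a temperature at which the DBM with $w_l=\nu\sigma_l$ is ferromagnetic for all widths. The noise levels can be taken equal when $\rho\ge1/2$, and alternating between two values when $0<\rho<1/2$.

*Proof. Step 1: a planar maximization.* The rows of $\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}^{1/2}$ are unit vectors at angle $\gamma=\arccos\rho$. This matrix therefore maps the unit circle onto the pairs

$$
(\xi,\eta)=\big(\cos(\gamma/2+\delta),\ \cos(\gamma/2-\delta)\big).
$$

With $z=\cos2\delta$, we have $\xi^2+\eta^2=1+\rho z$ and $2\xi\eta=\rho+z$. Thus

$$
\xi^4+\eta^4=1-\frac{\rho^2}2+\rho z+\Big(\rho^2-\frac12\Big)z^2\le\nu_*^{-2}. \tag{13}
$$

Equality holds at $z=\rho/(1-2\rho^2)$ for $\rho\le1/2$, and at $z=1$ for $\rho\ge1/2$.

*Step 2: the form of the rate function.* By Eq. (1), $\Phi(h)$ is a function of the $L+1$ numbers $|C_l^{1/2}h_l|$, and this function does not depend on $\rho$ or $K$. Hence $I(m)=\infty$ unless the block of $m$ on each layer $l$ has the form $C_l^{1/2}f_l$, with $f_l$ in the range of $C_l$. In that case $I(m)=J(R)$, where $R_l=|f_l|$ and $J$ does not depend on $\rho$ or $K$.

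*Step 3: undetectable modes.* Suppose that numbers $\nu_l\ge0$ satisfy

$$
2\sum_l\nu_l^2y_{l-1}y_l\le\kappa|y|^2\quad\text{for all }y\in\mathbb R^{L+1} \tag{14}
$$

with some $\kappa<1$. We claim that

$$
J(R)\ge\beta\sum_l\nu_l\sigma_lR_{l-1}R_l\quad\text{for all }R\in[0,\infty)^{L+1}. \tag{15}
$$

We use the standard second-moment argument for spiked matrices [18]. Consider the auxiliary DBM with $K=1$, $\rho=1$ and $w_l=\nu_l\sigma_l$. It has one Gaussian vector per layer. Normalizing these vectors changes $N^{-1}\ln Z$ by $o(1)$.

Let $o_l$ be the inner product of two independent uniform unit vectors in $\mathbb R^{N_l}$. After normalization, the likelihood ratio of the weights with respect to pure noise has second moment

$$
\mathbb E\exp\Big(\sum_l\nu_l^2\sqrt{N_{l-1}N_l}\,o_{l-1}o_l\Big)\le\prod_l\mathbb E\,e^{\kappa N_lo_l^2/2}\le(1-\kappa)^{-(L+1)/2}.
$$

The last step holds because the even moments of $\sqrt{N_l}\,o_l$ are at most the standard Gaussian ones.

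By the Cauchy–Schwarz inequality, events of vanishing probability under pure noise also have vanishing probability in the auxiliary model. Since $Z$ is a function of the weights, $N^{-1}\ln Z$ has the same limit in both. So $\max G=0$ in the auxiliary model, which gives Eq. (15).

*Step 4: the lower bound.* Let $\nu=\max_lw_l/\sigma_l$, choose $\nu'\in(\nu,\nu_*)$, and fix $m\ne0$ with $I(m)<\infty$. Put

$$
\xi_l=|m_v^{(l)}|/R_l,\qquad\eta_l=|m_u^{(l+1)}|/R_l,
$$

where the norms run over the modes and undefined ratios are set to zero. Equation (13) bounds the Euclidean norm of each pair $\big((m^{(l)}_{v,\alpha})^2,(m^{(l+1)}_{u,\alpha})^2\big)$ by $|f_{l,\alpha}|^2/\nu_*$. The triangle inequality over $\alpha$ gives $\xi_l^4+\eta_l^4\le\nu_*^{-2}$. This also holds at the end layers, since $\nu_*\le1$.

Now choose $\nu_l=\nu'\eta_{l-1}\xi_l$. Then

$$
2\sum_l\nu_l^2y_{l-1}y_l\le\nu'^2\sum_l(\xi_l^4+\eta_l^4)y_l^2\le(\nu'/\nu_*)^2|y|^2,
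$$

so Eq. (14) holds. By Eq. (15),

$$
\tfrac12m^\top Bm\le\beta\nu\sum_l\sigma_l|m_u^{(l)}||m_v^{(l)}|\le\frac\nu{\nu'}\,I(m).
$$

Also $I(m)>0$, because $\Phi(h)=O(|h|^2)$. Thus $G(m)<0$, which proves (i).

*Step 5: sharpness.* If $\rho=0$, take $L=1$ and $\sigma_1<T<w_1$, and apply Theorem 1.

Otherwise let $\xi,\eta>0$ attain equality in Eq. (13). They coincide when $\rho\ge1/2$. Take $L$ even, with $\sigma_l=\xi^2$ for odd $l$ and $\sigma_l=\eta^2$ for even $l$. The row sums of the irreducible matrix $A_L$ are at most $\nu_*^{-2}$, with strict inequality in the end rows. Hence the temperature $T=1/\nu_*$ exceeds $T_L$.

In the first mode, set $m^{(l)}_u=m^{(l)}_v=\sqrt{\sigma_l}$. This vector equals $C(1,\dots,1)^{1/2}f$ for some $f$ with $|f|^2\le L+1$, and

$$
m^\top Bm=2\beta\nu\sum_l\sigma_l^2=L\nu/\nu_* .
$$

Therefore $\Lambda_*(T)\ge\frac L{L+1}\frac\nu{\nu_*}>1$ for large $L$. Theorem 1 gives the F phase for all widths. $\square$

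For $\rho\ge1/2$, no choice of architecture or temperature improves on $\sqrt2/(1+\rho)$. For $0<\rho<1/2$, alternating strong and weak weight matrices does improve on it. In fact $\nu_*(\rho)$ is below the RBM value $1$ for every $\rho>0$. In the uniform network of Ref. [7], the infinite-depth value is below $1$ only for $\rho>\sqrt2-1$.

## VII. Conclusion

We have analyzed the DBM of Ref. [7] with Gaussian singular vectors, without assuming replica symmetry. In the tapered limit the layers freeze one after another, and each contributes one explicit arc to the ferromagnetic boundary. The re-entrance seen with three layers is the first of these arcs. With uniform parameters, the largest possible number of windows is of order $L$ at $\rho=1/2$ and bounded otherwise. With layer-dependent parameters, $2n$ hidden layers realize any $n$ separated windows. The temperatures at which such a machine generates samples aligned with its modes can thus form arbitrarily many intervals.

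For arbitrary widths and temperatures, $\nu_*(\rho)$ is the exact limit to which depth and layer scales can lower the ferromagnetic threshold.

Some questions remain open. Our argument gives no explicit value of $\varepsilon_0$. The upper bounds on the number of windows concern the limiting diagram only, and we do not know how many windows are possible at comparable widths. Finally, Eq. (1) uses the Gaussian law of the singular vectors. Heavier-tailed laws, for which Ref. [7] finds a composition phase, would need a different argument.
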